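\documentclass[10pt,conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\bb}{\mathbf b}
\newcommand{\by}{\mathbf y}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\title{Which Cache Leases Stabilize Competition?\\ A Renewal Criterion for Kelly Markets\\ with Myopic and Calibrated Providers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In competitive edge caching, content providers lease memory from a network operator and share it through a Kelly mechanism. Leases expire, so the occupancy of the cache is a weighted average of past requests, with weights set by the law of the lease duration. We ask which laws lead the market to its Nash equilibrium.

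Providers have convex missed cache rates, convex payments and bounded caching rates. The operator keeps a positive reservation, and leases have finite mean. Each provider best responds either to the current occupancy (a myopic provider) or to a calibrated forecast of its rivals' total rate. We prove that the time-averaged distance to equilibrium vanishes in every such market if and only if the renewal function of the lease duration is concave. This includes all laws with decreasing failure rate. For any other law, one myopic provider among calibrated rivals can sustain a cycle.

When all providers are myopic, concavity gives pointwise convergence, with an explicit bound that depends only on the lease law, the reservation and the total rate cap. In contrast, every law that guarantees a minimum duration, including a fixed duration, admits a market of myopic providers which oscillates forever. The main tool is a convex potential defined on forecasts.
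\end{abstract}

\section{Introduction}\label{sec:intro}

Edge caches let a mobile network operator (MNO) serve popular contents without crossing the backhaul. When several content providers (CPs) use the same caches, the MNO needs a rule to divide the memory. De Pellegrini, Massaro, Goratti and El-Azouzi \cite{source} proposed to sell expiring reservations and to divide the memory in proportion to them. They showed that the steady state is a Kelly mechanism with a unique Nash equilibrium. From simulations they conjectured that myopic CPs would reach it, and they reported that they had not found a potential for the game.

The equilibrium is a useful prediction only if the market gets there, and this depends on a design choice which the steady state hides. In \cite{source}, a reservation is said to expire after a fixed time, while the occupancy is computed from a differential equation which describes exponential durations. Both choices give the same static game, as does any other law with the same mean. However, they show the CPs different averages of the past.

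In this paper we treat the law of the lease duration as the MNO's design variable. We look for the laws under which the market converges whatever the CPs' catalogs are, and whichever of them read the cache instead of making a statistically sound forecast. The answer is exact: the renewal function of the law must be concave. Thus exponential and Pareto (Lomax) leases are safe, whereas fixed and Erlang leases of order two or more are not. Fixed leases fail even when all CPs are myopic.

Sec.~\ref{sec:related} reviews earlier work and lists our results, and Sec.~\ref{sec:model} gives the model. The potential is constructed in Sec.~\ref{sec:pot}, and the characterization is proved in Sec.~\ref{sec:char}. Sec.~\ref{sec:myopic} treats markets of myopic CPs. Examples and conclusions follow in Secs.~\ref{sec:ex} and~\ref{sec:concl}.

\section{Related Works and main contribution}\label{sec:related}

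Proportional allocation goes back to \cite{kelly}, and its equilibria are analyzed in \cite{basar,johari}. The monotonicity of equilibrium shares which we use is standard in aggregative games \cite{cornes}.

Exact best responses can cycle already for linear valuations \cite{gg}. In \cite{egg}, continuous best-response dynamics are shown to converge in Tullock contests, with the Nash gap as a Lyapunov function. In \cite{mazziane}, best responses and gradient methods are shown to converge in Kelly games with logarithmic utilities.

The closest result is due to Ghosh \cite[Thms.~5.1 and~5.3]{ghosh}. He proves that continuous best-response dynamics converge in the Kelly mechanism for all concave valuations, even with player-specific speeds. In our terms this is the case of myopic CPs with exponential leases, so convergence in that case is not new. Those dynamics are ordinary differential equations. A general lease law gives an integral equation with infinite-dimensional state, and we use a different Lyapunov function.

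The oligopoly literature has studied local stability and bifurcations for particular families of distributed lags \cite{chiarella,matsumoto}. Calibrated learning was introduced in games in \cite{fv}, and we use the weak notion of calibration of \cite{kf}.

Our tools for memory are classical. A concave renewal function corresponds to a completely positive kernel in the sense of \cite{cn}. Lemma~\ref{lma:tangent} is a form of the convexity inequality for such kernels, which is related to Zames--Falb multipliers \cite{zf} and is used in \cite{vz}. Lemma~\ref{lma:witness} adapts the positive maximum principle argument of \cite{courrege}. A decreasing failure rate implies a concave renewal function \cite{brown}, and the converse is false \cite{yu}.

{\noindent\em Main results.} For markets with convex costs, bounded rates and a positive reservation, we obtain the following.
\begin{itemize}
\item Every market has a separable convex potential in the CPs' forecasts (Lemma~\ref{lma:pot}).
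\item All markets of myopic and calibrated CPs converge in time average if and only if the renewal function of the lease law is concave (Thm.~\ref{thm:main}). Necessity already holds for the one-class costs of \cite{source}.
\item If the renewal function is concave and all CPs are myopic, the rates converge pointwise. The bound is uniform in the number of CPs and in their costs, for a given reservation and total cap (Thm.~\ref{thm:rate}).
\item Any guaranteed minimum duration destabilizes some market of myopic CPs (Thm.~\ref{thm:osc}).
\end{itemize}

\begin{table}[t]\caption{Main notation}\centering
\begin{tabular}{|l|l|}\hline
$b_c\in[0,B_c]$ & caching rate of CP $c$; $B=\sum_c B_c$\\
$\delta$ & reservation rate of the MNO\\
$\ell_c$, $y_c$ & load faced by CP $c$, and its forecast\\
$\beta_c$ & best response of CP $c$\\
$p^*$, $\rho$ & total rate and MNO's share at equilibrium\\
$F$, $m$ & law and mean of the lease duration $\tau$\\
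$k$, $U$ & memory kernel and renewal function\\ \hline
\end{tabular}\end{table}

\section{System Model}\label{sec:model}

\subsection{The static game}

A \emph{market} consists of finitely many CPs and an MNO which reserves slots at rate $\delta>0$. CP $c$ chooses a caching rate $b_c\in[0,B_c]$, where $0<B_c<\infty$. Let $B=\sum_cB_c$. The \emph{load} faced by $c$ is
\[
\ell_c=\delta+\sum_{v\ne c}b_v\in I_c:=[\delta,\ \delta+B-B_c].
\]
The cost of rate $b$ against load $y$ is
\begin{equation}\label{eq:cost}
V_c\Big(\frac{b}{b+y}\Big)+\pi_c(b).
\end{equation}
The missed cache rate $V_c$ is convex, nonincreasing and continuous on $[0,1]$, with the value $+\infty$ allowed at $0$. The payment $\pi_c$ is convex, continuous and strictly increasing. No smoothness is assumed.

This covers both types of CP in \cite{source}, and the Kelly mechanism with any increasing concave valuations $-V_c$. We call a CP \emph{basic} if it has one content class and pays a unit price:
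\[
V_c(x)=g_ce^{-\Lambda_cx},\qquad \pi_c(b)=b,\qquad g_c,\Lambda_c>0.
\]

We write $\beta_c(y)$ for the minimizer of \eqref{eq:cost}, and $\bb^*$ for the Nash equilibrium. Both are unique, as shown in Sec.~\ref{sec:pot}.

\subsection{Leases and forecasts}

All leases have a duration $\tau>0$ with the same law $F$ and finite mean $m$. Let $\bar F=1-F$, and define
\[
k(t)=\frac{\bar F(t)}{m},\qquad U(t)=\sum_{j\ge0}F^{*j}(t),\qquad t\ge0,
\]
with $k=U=0$ for $t<0$. Then $k$ is a probability density and $U$ is the \emph{renewal function}, with $U(0)=1$. Concavity of $U$ always refers to $[0,\infty)$.

In the fluid model, CP $c$ holds $X_c=m\,k*b_c$ reservations and the MNO holds $m\delta$. Memory is divided in proportion to these amounts. For exponential leases of rate $\eta$ this gives $\dot X_c=b_c-\eta X_c$, the equation of \cite{source}.

A \emph{trajectory} has an arbitrary measurable history $\bb(t)\in\prod_c[0,B_c]$ for $t<0$. For $t\ge0$, each CP has a measurable forecast $y_c(t)\in I_c$ and plays
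\[
b_c(t)=\beta_c(y_c(t)).
\]
We consider two kinds of forecast.

{\noindent\bf Myopic CPs.} If the rivals' holdings stayed at their current level, a constant rate $b$ would eventually give CP $c$ the share $b/(b+y_c)$, where
\begin{equation}\label{eq:myopic}
y_c(t)=\delta+\frac1m\sum_{v\ne c}X_v(t)=(k*\ell_c)(t).
\end{equation}
A myopic CP uses this forecast.

{\noindent\bf Calibrated CPs.} A CP is calibrated along a trajectory if, for every Lipschitz function $g$,
\begin{equation}\label{eq:calib}
\lim_{T\to\infty}\frac1T\int_0^Tg(y_c(t))\,\big(\ell_c(t)-y_c(t)\big)\,dt=0 .
\end{equation}

One example is a \emph{seasonal} CP. It partitions a calendar period into finitely many classes of positive measure, such as peak and off-peak hours, and keeps one forecast per class. After period $d=1,2,\dots$ it updates each forecast by
\[
y_{d+1}=y_d+d^{-1/2}(\bar\ell_d-y_d),
\]
where $\bar\ell_d$ is the mean load on that class during period $d$.

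A seasonal CP is calibrated along every trajectory. Indeed, if $\Gamma'=g$, then
\[
g(y_d)(\bar\ell_d-y_d)=\sqrt d\,\big(\Gamma(y_{d+1})-\Gamma(y_d)\big)+O(d^{-1/2}).
\]
By summation by parts, the sum over $d\le D$ is $O(\sqrt D)$.

\begin{defin}[Stabilizing law]
The law $F$ is stabilizing if, in every market, every trajectory along which each CP is myopic or calibrated satisfies
\[
\lim_{T\to\infty}\frac1T\int_0^T\|\bb(t)-\bb^*\|\,dt=0.
\]
\end{defin}
The norm is Euclidean. A time average is needed because \eqref{eq:calib} allows arbitrary forecasts on a set of times of density zero.

\section{A Convex Potential on Forecasts}\label{sec:pot}

\subsection{Best responses}

Let $p_c(y)=y+\beta_c(y)$ and $x_c(y)=\beta_c(y)/p_c(y)$. These are the total rate and the share which CP $c$ expects when it forecasts $y$. The next two lemmas are proved in the Appendix.

\begin{lma}\label{lma:br}
The best response is unique. The share $x_c(y)$ is nonincreasing, and $p_c(y)-y/2$ is nondecreasing. Hence $\beta_c$ is Lipschitz on $I_c$, and $-\frac12\le\beta_c'\le x_c/(1-x_c)$ almost everywhere.
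\end{lma}

Our counterexamples rely on a partial converse.

\begin{lma}[Realization]\label{lma:real}
Let $\pi_c(b)=b$, and let all the rates below lie in $(0,B_c)$.

\noindent i. Let $x=b/(b+y)$, and let $\gamma>-1$ satisfy
\begin{equation}\label{eq:slope}
2x-1<\frac{\gamma}{1+\gamma}<x .
\end{equation}
Some basic CP has a best response which is smooth near $y$, with $\beta_c(y)=b$ and $\beta_c'(y)=\gamma$. For some convex $V_c$, the best response has this value and slope and is affine near $y$.

\noindent ii. Given $(y,b)$ and $(y',b')$, put $p=y+b$ and $p'=y'+b'$. If $b/p>b'/p'$ and $p^2/y<p'^2/y'$, then some basic CP has $\beta_c(y)=b$ and $\beta_c(y')=b'$.
\end{lma}

\begin{remark}
The finite improvement property suggested in \cite{source} fails, as it does for linear valuations \cite{gg}. Take $\delta=1$. By Lemma~\ref{lma:real}.ii there are basic CPs with $\beta_1(2)=14$, $\beta_1(3)=20$, $\beta_2(15)=2$ and $\beta_2(21)=1$. Their best responses cycle through $(14,1)$, $(14,2)$, $(20,2)$, $(20,1)$. We therefore look for a potential of another kind.
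\end{remark}

\subsection{The potential}

An equilibrium $\bb^*$ exists by Brouwer's theorem. Fix one, and let
\[
p^*=\delta+\sum_cb_c^*,\quad x_c^*=\frac{b_c^*}{p^*},\quad y_c^*=p^*-b_c^*,\quad \rho=\frac{\delta}{p^*}.
\]
For $y\in I_c$ define
\begin{equation}\label{eq:h}
h_c(y)=\frac{x_c^*}{p^*}-\frac{x_c(y)}{p_c(y)},\qquad \Phi_c(y)=\int_{y_c^*}^yh_c(z)\,dz,
\end{equation}
and put $W(\by)=\sum_c\Phi_c(y_c)$.

By Lemma~\ref{lma:br}, $h_c$ is Lipschitz and nondecreasing, and it vanishes at $y_c^*$. So $\Phi_c$ is nonnegative, convex and $C^1$. We extend it affinely outside $I_c$. For $V_c(x)=-x$, it is the Bregman divergence of the CP's optimal payoff as a function of the load, a relative of the Nash gap used in \cite{egg}.

\begin{lma}[Potential]\label{lma:pot}
Take any forecasts $\by\in\prod_cI_c$. Let $b_c=\beta_c(y_c)$, and let $\ell_c$ be the loads which these rates produce. Then
\begin{gather}
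\sum_ch_c(y_c)(\ell_c-y_c)\le-\frac\rho2\,W(\by),\label{eq:key}\\
\frac{\delta^2}{(\delta+B)^4}\,\|\bb-\bb^*\|^2\le W(\by)\le\frac{B^2}{\delta^2}.\label{eq:bounds}
\end{gather}
\end{lma}

\begin{IEEEproof}
We omit the arguments $y_c$. Both inequalities are homogeneous, so we measure rates in units of $p^*$. Then $p^*=1$, $\delta=\rho$ and $h_c=x_c^*-x_c/p_c$. Put
\[
Z=\sum_cx_cp_c,\qquad S=\sum_cx_c,\qquad S^*=\sum_cx_c^*=1-\rho.
\]
Since $\ell_c=\rho+Z-b_c$ and $y_c=p_c-b_c$, we have
\begin{equation}\label{eq:split}
\ell_c-y_c=(Z-S^*p_c)-\rho(p_c-1).
\end{equation}
By Lemma~\ref{lma:br}, $\Delta:=\sum_c(x_c-x_c^*)(p_c-1)\le0$. Expanding $\Delta$ gives $Z-\sum_cx_c^*p_c=\Delta+S-S^*$. The Cauchy--Schwarz inequality gives $Z\sum_cx_c/p_c\ge S^2$. Therefore
\begin{align*}
\sum_ch_c(Z-S^*p_c)&=S^*\Big(Z-\sum_cx_c^*p_c+S\Big)-Z\sum_c\frac{x_c}{p_c}\\
&\le S^*\Delta-(S-S^*)^2\le0 .
\end{align*}
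The numbers $h_c$, $p_c-1$ and $y_c-y_c^*$ never have opposite signs, and $|p_c-1|\ge|y_c-y_c^*|/2$. By convexity,
\[
h_c\,(p_c-1)\ge\tfrac12h_c\,(y_c-y_c^*)\ge\tfrac12\Phi_c .
\]
Together with \eqref{eq:split}, this proves \eqref{eq:key}.

For the upper bound in \eqref{eq:bounds}, note that $|h_c|\le B_c/\delta^2$ and $|y_c-y_c^*|\le B$. For the lower bound, compare
\begin{align*}
h_c&=(x_c^*-x_c)/p_c+x_c^*(p_c-1)/p_c,\\
b_c-b_c^*&=-(x_c^*-x_c)p_c+x_c^*(p_c-1).
\end{align*}
The two terms of $h_c$ do not have opposite signs, and $\max(p_c,1)\le\delta+B$. Hence $|b_c-b_c^*|\le(\delta+B)^2|h_c|$. Next, almost everywhere,
\[
h_c'=\frac{(1-x_c)^2}{y_c^2}\big(2x_c+(2x_c-1)\beta_c'\big)\le\frac1{2\delta^2}.
\]
To check the last bound, insert the two extreme slopes of Lemma~\ref{lma:br}, and use $(1-x)^2(x+\frac12)\le\frac12$ and $x(1-x)\le\frac14$. It follows that $\Phi_c\ge\delta^2h_c^2$, which completes the proof.
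\end{IEEEproof}

At any equilibrium the left side of \eqref{eq:key} vanishes, so the equilibrium is unique. More generally, $W$ decreases whenever all forecasts move a little toward the loads which they generate.

\section{Stabilizing Lease Laws}\label{sec:char}

\begin{thm}[Characterization]\label{thm:main}
A lease law with finite mean is stabilizing if and only if its renewal function is concave.

If the renewal function is not concave, there is a market of basic CPs, one myopic and all the others seasonal, which has a nonconstant periodic trajectory.
\end{thm}

The renewal function enters through two lemmas, both proved in the Appendix.

\begin{lma}[Tangent inequality]\label{lma:tangent}
Let $U$ be concave. Let $\Phi:\R\to\R$ be convex and $C^1$, let $\ell:\R\to\R$ be bounded and measurable, and let $y=k*\ell$. Then
\[
\Phi(y)\le k*\big[\Phi(y)+\Phi'(y)(\ell-y)\big].
\]
\end{lma}

This sharpens Jensen's inequality, since the bracket is at most $\Phi(\ell)$. Without concavity, the occupancy can signal a high load at times when the true load is below average.

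\begin{lma}[Misleading load]\label{lma:witness}
Suppose $U$ is not concave. Then there is a function $f$ with some period $P$ and mean zero, constant on each of $n$ equal cells of $[0,P)$, such that
\[
\int_0^Pf\,(k*f)^+\,dt<0 .
\]
\end{lma}

\subsection{Proof of sufficiency}

Let $c$ be myopic, and extend \eqref{eq:myopic} to $t<0$. The function
\begin{equation}\label{eq:G}
G_c=\Phi_c(y_c)+h_c(y_c)(\ell_c-y_c)
\end{equation}
is bounded on $\R$, and
\[
\Big|\int_0^T(k*G_c-G_c)\Big|\le2\|G_c\|_\infty\int_0^\infty\!\min(s,T)\,k(s)\,ds=o(T).
\]
Lemma~\ref{lma:tangent} gives $\Phi_c(y_c)\le k*G_c$, so
\[
\liminf_{T\to\infty}\frac1T\int_0^Th_c(y_c)(\ell_c-y_c)\,dt\ge0 .
\]
For a calibrated CP the same holds by \eqref{eq:calib} with $g=h_c$.

Summing over $c$ and using \eqref{eq:key}, we find that the time average of $W(\by(t))$ tends to zero. By \eqref{eq:bounds} and the Cauchy--Schwarz inequality, so does that of $\|\bb(t)-\bb^*\|$. \hfill$\blacksquare$

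\subsection{Proof of necessity}

We show the myopic CP a small multiple of the misleading load. It then cuts its rate when the load is low. We build rivals whose best responses to correct seasonal forecasts add up to exactly that load.

Take $f$ from Lemma~\ref{lma:witness}, and identify it with a vector in $\R^n$. For such vectors, $\Cov$ denotes the covariance over a uniformly chosen cell. Let $w$ be the vector of cell averages of $\frac14(k*f)^+$, and let $q=f-w$. Since $f$ has mean zero, $\Cov(w,f)<0$, and so
\[
\Cov(w,q)=\Cov(w,f)-\Cov(w,w)<0.
\]
Fix $\theta\in(0,\frac14)$ so small that $v:=w+4\theta q$ satisfies
\begin{equation}\label{eq:cov}
\Cov(v,q)<0 .
\end{equation}
Set $\delta=\theta$. All CPs except the myopic one will have cap $2$. Below, $\varepsilon>0$ is small, and all rates are defined for every $t\in\R$.

\emph{Step 1: the myopic CP.} By Lemma~\ref{lma:real}.i, some basic CP has a best response with value $\theta$ and slope $-\frac14$ at load $1-\theta$. Call it CP~$0$, and lower its cap to $\theta$. Its cost is convex in the rate, so the cap simply truncates its best response. Prescribe the load
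\[
\ell_0=1-\theta+\varepsilon f,
\]
and let $b_0=\beta_0(k*\ell_0)$. Then, uniformly in time,
\[
b_0=\theta-\tfrac{\varepsilon}{4}(k*f)^++O(\varepsilon^2).
\]
The total rate $p=\ell_0+b_0$ has period $P$. Its cell averages are
\[
\hat p_i=1+\varepsilon q_i+O(\varepsilon^2).
\]

\emph{Step 2: a large seasonal CP.} Lemma~\ref{lma:real}.i gives a basic CP~$1$ with $\beta_1(3\theta)=1-3\theta$ and a slope $\gamma$ such that $\gamma/(1+\gamma)=1-4\theta$. Define $R$ near $1$ by $R(p_1(y))=\beta_1(y)$. Then $R$ is smooth, $R(1)=1-3\theta$ and $R'(1)=1-4\theta$.

CP~$1$ uses the $n$ cells as its classes and plays $R(\hat p_i)$ on cell $i$. Its mean load on that cell is $\hat p_i-R(\hat p_i)$, and $R(\hat p_i)$ is the best response to that load.

On cell $i$, the part of $\ell_0$ which remains to be supplied is
\[
z_i=1-\theta+\varepsilon f_i-\delta-R(\hat p_i)=\theta+\varepsilon v_i+O(\varepsilon^2).
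\]

\emph{Step 3: splitting the remainder.} By \eqref{eq:cov}, $v$ is interior to a closed cube with rational vertices which lies in the half-space $\Cov(\cdot,q)<0$. Write its vertices as $(v^g-M\mathbf 1)/D$ for $g=1,\dots,2^n$. Here $M$ and $D$ are positive integers, and $v^g\in\{0,\dots,J\}^n$ for some integer $J$.

Now fix $\varepsilon$ small enough for the following three properties. The vector $(z-\theta\mathbf 1)/\varepsilon$ lies in the cube; $z_0:=\theta-\varepsilon M/D$ is positive; and $\Cov(v^g,\hat p)<0$ for all $g$. Then
\[
z=z_0\mathbf 1+\sum_g\alpha_gv^g,\qquad\alpha_g\ge0 .
\]
For $j=0,\dots,J-1$, let $A_{g,j}\subset\R$ contain cell $i$ of period $d\in\mathbb Z$ exactly when $(d+j)\bmod J<v_i^g$. This set has period $JP$, and $\sum_j\mathbf 1_{A_{g,j}}=v^g_i$ on cell $i$. Hence the functions
\begin{equation}\label{eq:pieces}
\frac{z_0}{2^nJ}+\alpha_g\mathbf 1_{A_{g,j}}(t)
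\end{equation}
add up to $z$ at all times.

Over a period $JP$, the covariance of $\mathbf 1_{A_{g,j}}$ and $p$ equals $\Cov(v^g,\hat p)/J<0$. So $A_{g,j}$ and its complement both have positive measure. Moreover, the mean $p^-$ of $p$ on $A_{g,j}$ is smaller than its mean $p^+$ on the complement.

\emph{Step 4: small seasonal CPs.} Divide each function \eqref{eq:pieces} equally among $H$ new CPs, whose two classes are $A_{g,j}$ and its complement. Such a CP plays rates $b^-\ge b^+>0$ on the two classes and faces mean loads $y^\pm=p^\pm-b^\pm$.

We have $b^-/p^->b^+/p^+$. Also $(p^\pm)^2/y^\pm\to p^\pm$ as $H\to\infty$, so $(p^-)^2/y^-<(p^+)^2/y^+$ for large $H$. By Lemma~\ref{lma:real}.ii, we can choose this CP basic with $\beta(y^\pm)=b^\pm$.

\emph{Conclusion.} The rates of the rivals of CP~$0$, together with $\delta$, add up exactly to $\ell_0$. Thus CP~$0$ is myopic. Give each seasonal CP the calendar period $JP$, and start its forecasts at the mean loads of its classes. They never change, and the prescribed rates are best responses to them.

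We have obtained a periodic trajectory. Since $\ell_0$ is a nonconstant step function, the time-averaged distance of this trajectory to $\bb^*$ has a positive limit. \hfill$\blacksquare$

\section{Markets of Myopic Providers}\label{sec:myopic}

Suppose now that all CPs are myopic. Each history determines a unique trajectory, by Picard iteration, because $k$ is bounded and the $\beta_c$ are Lipschitz.

\subsection{A uniform rate of convergence}

Let $N_t$ count the renewals in $(0,t]$ of a renewal process whose gaps have density $k$.

\begin{thm}\label{thm:rate}
Let $U$ be concave. In every market of myopic CPs, for every history and all $t\ge0$,
\[
\|\bb(t)-\bb^*\|\le\frac{B(\delta+B)^2}{\delta^2}\,\Big(\E\big[(1-\rho/2)^{N_t}\big]\Big)^{1/2},
\]
where $\rho\ge\delta/(\delta+B)$. In particular, $\bb(t)\to\bb^*$. For exponential leases of rate $\eta$, the last factor is $e^{-\rho\eta t/4}$.
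\end{thm}

\begin{IEEEproof}
Write $W(t)=W(\by(t))$ and $W_0=B^2/\delta^2$. Let $G=\sum_cG_c$, with $G_c$ as in \eqref{eq:G}. For $t<0$, convexity and \eqref{eq:bounds} give $G(t)\le\sum_c\Phi_c(\ell_c(t))\le W_0$. For $t\ge0$, \eqref{eq:key} gives $G(t)\le(1-\rho/2)W(t)$. By Lemma~\ref{lma:tangent},
\[
W(t)\le W_0\int_t^\infty\!k(s)\,ds+\Big(1-\frac\rho2\Big)\int_0^t\!k(s)W(t-s)\,ds .
\]
Since $W$ is bounded, iterating this inequality yields
\[
W(t)\le W_0\sum_{j\ge0}(1-\rho/2)^j\,\mathbb P(N_t=j).
\]
The bound follows from \eqref{eq:bounds}, and it tends to zero because $N_t\to\infty$ almost surely. For exponential leases, $N_t$ is Poisson with mean $\eta t$.
\end{IEEEproof}

\subsection{Guaranteed durations cause oscillations}

\begin{thm}\label{thm:osc}
Suppose that $\E\sin(\omega\tau)<0$ for some $\omega>0$. This holds whenever $\tau\ge\tau_0$ almost surely for some $\tau_0>0$. Then:

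\noindent i. some market of myopic CPs has nonconstant trajectories of period $2\pi/\omega$ arbitrarily close to $\bb^*$;

\noindent ii. in some market of basic myopic CPs, $\bb^*$ is unstable: there are histories arbitrarily close to $\bb^*$, uniformly in time, whose trajectories leave a fixed neighborhood of $\bb^*$.
\end{thm}

\begin{IEEEproof}
The Fourier transform of $\bar F(|t|)$ is $2\E\sin(\omega\tau)/\omega$. Suppose it is nonnegative. Since $\bar F(|t|)$ is bounded, integrable and continuous at $0$, the transform is then integrable. So $\bar F(|t|)$ agrees almost everywhere with the characteristic function of a density. Such a function has modulus less than $1$ away from the origin, which rules out $\tau\ge\tau_0$. This proves the claim on minimum durations.

Let $\hat k$ be the Laplace transform of $k$. Then $\operatorname{Re}\hat k(i\omega)=\E\sin(\omega\tau)/(m\omega)<0$. Take $s=i\omega$ for part i. For part ii, take $s$ close to $i\omega$ with $\operatorname{Re}s>0$. In both cases $\mu=1/\hat k(s)$ has negative real part. Choose an integer $n\ge2$ such that
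\[
\kappa:=\frac{-2\operatorname{Re}\mu}{n-1}<\frac12,\qquad\text{and let}\quad a:=\frac{|\mu|^2}{\kappa n}.
\]
Then $\mu$ is an eigenvalue of
\[
Q=\begin{pmatrix}0&an\\-\kappa&-\kappa(n-1)\end{pmatrix}.
\]

The market has one leader and $n$ identical followers, with $p^*=1$. The leader has slope $a$ and a share slightly above $a/(1+a)$. The followers have slope $-\kappa$ and a small share. Then \eqref{eq:slope} holds for all CPs, and the shares sum to less than $1$. The remainder is $\delta$.

Let $e=(e_1,e_2)$ collect the deviations from equilibrium of the leader and of each follower. While $e$ is small,
\[
e=Q(k*e)+\mathcal N(k*e),
\]
where $\mathcal N$ is smooth, $\mathcal N(0)=0$ and $\mathcal N'(0)=0$.

For part i, use the locally affine best responses of Lemma~\ref{lma:real}.i, so that $\mathcal N=0$ near $0$. If $Q\xi=\mu\xi$ with $\xi\ne0$, then $e(t)=\varepsilon\operatorname{Re}(e^{i\omega t}\xi)$ is an exact solution for all small $\varepsilon$.

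For part ii, use basic CPs. The function $\det(I-\hat k(\cdot)Q)$ has a zero in the open right half-plane, and the real parts of its zeros there are bounded. Choose a zero $s_0$ with real part $\alpha>0$ such that no zero has real part at least $2\alpha$. Let $e^0(t)=\operatorname{Re}(e^{s_0t}\xi)$ be a corresponding nonzero solution of $e=Q(k*e)$.

The Paley--Wiener theorem \cite[Ch.~2, Thm.~4.1]{gls} states that an integrable matrix kernel $K$ on $[0,\infty)$ has an integrable resolvent if $\det(I-\hat K)$ has no zero in the closed right half-plane. Apply it to $K(t)=e^{-2\alpha t}k(t)Q$. It shows that $L:e\mapsto e-Q(k*e)$ has a bounded inverse on the continuous functions on $(-\infty,0]$ with norm $\sup_te^{-2\alpha t}|e(t)|$.

For small $\varepsilon$, the map
\[
\tilde e\mapsto L^{-1}\mathcal N\big(k*(\varepsilon e^0+\tilde e)\big)
\]
is a contraction of a ball of radius $O(\varepsilon^2)$ in that space. Its fixed point gives a solution $e=\varepsilon e^0+O(e^{2\alpha t})$ on $(-\infty,0]$. This solution is not identically zero and tends to $0$ as $t\to-\infty$. Its time shifts provide the required histories.
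\end{IEEEproof}

\section{Examples}\label{sec:ex}

{\noindent\em Standard laws.} If $\bar F$ is log-convex, then $U$ is concave \cite{brown}. So mixtures of exponentials with finite mean are stabilizing, including Lomax laws. So are gamma and Weibull laws of shape at most $1$.

If $F(t)=o(t)$ at $0$, then $U(t)-1\le F(t)/\bar F(t)=o(t)$, and $U$ cannot be concave. Hence a gamma or Weibull law is stabilizing exactly when its shape is at most $1$. For a gamma law of shape $r$ and unit scale, $\E\sin(\omega\tau)$ has the sign of $\sin(r\arctan\omega)$. So Thm.~\ref{thm:osc} applies when $r>2$.

{\noindent\em Fixed leases.} Let $\tau=1$ and $\omega=3\pi/2$, so that $\mu=\frac{3\pi}{4}(-1+i)$. With $n=11$ we get $\kappa=3\pi/20$ and $a=15\pi/22$. Condition \eqref{eq:slope} holds when the leader has $70\%$ of the cache, each follower $2\%$ and the MNO $8\%$. The market of Thm.~\ref{thm:osc}.i then has oscillations with a period of $4/3$ lease durations. With exponential leases of the same mean, the same market converges from every history.

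\section{Conclusions}\label{sec:concl}

The law of the lease duration has no effect on the equilibrium of the caching game, but it determines whether convergence can be guaranteed. For markets of myopic and calibrated providers, the guarantee holds exactly when the renewal function is concave. An MNO can obtain it, without knowing the providers' costs, by letting reservations expire at a constant or decreasing hazard rate. No law with a guaranteed minimum duration gives this guarantee, even if all providers are myopic.

Two questions remain open. First, our proof that concavity is necessary uses seasonal rivals. If all providers are myopic, Thms.~\ref{thm:rate} and~\ref{thm:osc} leave some laws undecided, such as gamma laws of shape in $(1,2]$. Second, we have not determined whether the periodic trajectories that we construct can be made attracting.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lma:br}}

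Minimizers exist by compactness. Let $b$ be optimal against $y$, and $b'$ against $y'$. Write $p,p'$ for the total rates and $x,x'$ for the shares. We first show that
\begin{equation}\label{eq:cmp}
b<b'\ \text{and}\ x<x'\quad\Longrightarrow\quad y/p^2\le y'/p'^2 .
\end{equation}
Neither raising $b$ nor lowering $b'$ reduces the cost. In terms of one-sided derivatives, this gives
\[
-V'_+(x)\frac{y}{p^2}\le\pi'_+(b)\le\pi'_-(b')\le-V'_-(x')\frac{y'}{p'^2}.
\]
Since $\pi'_-(b')>0$, convexity gives $0<-V'_-(x')\le-V'_+(x)$, and \eqref{eq:cmp} follows.

Suppose that $y\le y'$ and $x<x'$. Then $b<b'$, and
\[
y/p^2=(1-x)^2/y>(1-x')^2/y'=y'/p'^2.
\]
This contradicts \eqref{eq:cmp}. So the best response is unique and the share is nonincreasing.

Next put $\sigma=2b+y$ and $\sigma'=2b'+y'$. Suppose that $y'<y$ and $\sigma<\sigma'$. Then $b<b'$ and $x<x'$. The function $4y/(\sigma+y)^2$ decreases in $\sigma$, and increases in $y$ for $y\le\sigma$. Hence
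\[
\frac{y'}{p'^2}=\frac{4y'}{(\sigma'+y')^2}<\frac{4y'}{(\sigma+y')^2}\le\frac{4y}{(\sigma+y)^2}=\frac y{p^2},
\]
again contradicting \eqref{eq:cmp}. So $2\beta_c(y)+y=2p_c(y)-y$ is nondecreasing. The slope bounds follow from this fact and from the monotonicity of $\beta_c(y)/y=x_c/(1-x_c)$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lma:real}}

The cost is convex in the rate. At a point where $V_c$ is differentiable, an interior rate is therefore optimal exactly when
\begin{equation}\label{eq:foc}
-V_c'(x)=p^2/y .
\end{equation}

i. Along the line of slope $\gamma$ through $(y,b)$, at that point,
\[
\frac{dx}{dy}=\frac{\gamma y-b}{p^2},\qquad \frac{d}{dy}\log\frac{p^2}{y}=\frac{2(1+\gamma)}p-\frac1y .
\]
By \eqref{eq:slope}, the first derivative is negative and the second is positive. So along the line, locally, $p^2/y=\varphi(x)$ for a smooth $\varphi>0$ with $\varphi'<0$.

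Take $-V_c'=\varphi$ on a small interval, and extend it by constants. This gives the locally affine best response. Alternatively, choose $g_c$ and $\Lambda_c$ so that $g_c\Lambda_ce^{-\Lambda_cx}$ has the same value and derivative as $\varphi$ at $x$. The implicit function theorem applied to \eqref{eq:foc} then gives a smooth best response with slope $\gamma$.

ii. The two conditions \eqref{eq:foc} prescribe positive values of $g_c\Lambda_ce^{-\Lambda_cx}$ at two points, with the smaller value at the larger point. They have a solution with $g_c,\Lambda_c>0$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lma:tangent}}

For any law $F$, the renewal equation gives
\[
m\,k*dU=\mathbf 1_{[0,\infty)}.
\]
For a Lipschitz function $z$ which vanishes on a left half-line, define $\A z=m\,dU*\dot z$. If $\ell$ is bounded and vanishes on a left half-line, then $k*\ell$ is Lipschitz, because $k$ has bounded variation. Associativity of convolution gives
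\begin{equation}\label{eq:inv}
k*\A z=z,\qquad \A(k*\ell)=\ell\ \text{ a.e.}
\end{equation}

Now let $U$ be concave. Then $dU$ is a unit atom at $0$ plus a nonincreasing density $u$. By the elementary renewal theorem, $u$ tends to $1/m$. So $m\,u(s)=1+\nu((s,\infty))$ almost everywhere, for a nonnegative measure $\nu$ on $(0,\infty)$ with $\int\min(s,1)\,\nu(ds)<\infty$. By Fubini's theorem, for almost every $t$,
\[
\A z(t)=z(t)+m\dot z(t)+\int\big(z(t)-z(t-s)\big)\,\nu(ds).
\]

We may subtract a constant so that $\Phi(0)=0$. By dominated convergence, we may also assume that $\ell$ vanishes on a left half-line. Apply the last formula to $y$ and to $\Phi(y)$. By convexity,
\[
\Phi(y(t))-\Phi(y(t-s))\le\Phi'(y(t))\big(y(t)-y(t-s)\big).
\]
Together with the chain rule and \eqref{eq:inv}, this gives
\[
\A\,\Phi(y)\le\Phi(y)+\Phi'(y)(\ell-y)\quad\text{a.e.}
\]
Convolve with $k\ge0$ and use \eqref{eq:inv} again. \hfill$\blacksquare$

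\subsection{Proof of Lemma~\ref{lma:witness}}

Suppose that no such function exists. We prove that $U$ is concave.

The integral $\int_0^Pf(k*f)^+$ is continuous in $f$ for the $L^2$ norm over a period. By density of step functions, it is nonnegative for every bounded periodic $f$ with mean zero.

Next let $f$ be bounded and supported in $[0,a]$. For $P>a$, let $f_P$ be its $P$-periodic extension and $\bar f_P=P^{-1}\int f$. Put $y_P=k*f_P-\bar f_P$. Then
\[
0\le\int_0^P(f_P-\bar f_P)\,y_P^+=\int_0^af\,y_P^+-\bar f_P\int_0^Py_P^+ .
\]
The last term tends to $0$ as $P\to\infty$, because $\int_0^P|y_P|\le2\|f\|_1$. Also $y_P\to k*f$ in $L^1[0,a]$, because
\[
\int_0^a|k*f_P-k*f|\le\int_P^\infty|k*f|\to0.
\]
By translation invariance, $\int f(k*f)^+\ge0$ for every bounded $f$ with compact support.

Let $z$ be smooth, with compact support to the left of a point $a$. Take $f=(\A z)\mathbf 1_{(-\infty,a]}$, with $\A$ as in \eqref{eq:inv}. Then $k*f=z$ on $(-\infty,a]$, and so
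\[
\int(\A z)\,z^+\ge0 .
\]
Choose $z=\varepsilon\phi-\psi$, where $\phi,\psi\ge0$ are smooth with compact supports in $(0,\infty)$ and $(-\zeta,0)$ respectively. Then $z^+=\varepsilon\phi$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $\int\phi\,\A\psi\le0$.

Since $\A\psi=m(U*\psi)''$ and $\phi$ is arbitrary, $U*\psi$ is concave on $(0,\infty)$. Finally take $\int\psi=1$ and let $\zeta\to0$. By right continuity, $U*\psi\to U$ pointwise. Hence $U$ is concave on $(0,\infty)$, and by right continuity on $[0,\infty)$. \hfill$\blacksquare$

\end{document}
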